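# Optimal Communication for Personalized Federated Fine-tuning: A Restarted Momentum Approach to the Two-Level Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bilevel problem behind personalized federated fine-tuning, in which $M$ clients train a shared adapter while each client fits an adapter of its own. Hao et al. (2025) proved that, on a single machine, their method PF2LoRA finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ gradient and Hessian-vector evaluations.

Under the same assumptions, we determine the complexity of the problem for every number of clients. Let $\kappa$ be the lower-level condition number. For small $\epsilon$, one deterministic algorithm uses
$$O\big(\min\{M,\kappa\}^{1/8}\kappa^{3/8}\epsilon^{-7/4}\big)\text{ rounds}\quad\text{and}\quad O\big(\min\{M,\kappa\}^{1/8}\kappa^{7/8}\epsilon^{-7/4}\big)\text{ local steps}.$$
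It needs no second derivatives and no bound on data heterogeneity. We prove matching lower bounds for all randomized algorithms, even those that use Hessian-vector products and send messages of unlimited length. For $M\ge2$, the round complexity is tight up to a universal constant in all nontrivial parameter regimes. In particular, the problem becomes harder as clients are added, until their number reaches $\kappa$.

## 1. Introduction

Personalized federated fine-tuning separates what clients share from what they keep. In the two-level LoRA framework of Hao et al. (2025), a common adapter $x$ is trained jointly and client $k$ holds a private adapter $y_k$. Training is the bilevel problem
$$\min_x\ \Phi(x):=\frac1M\sum_{k=1}^M f_k(x,y_k^*(x)),\qquad y_k^*(x)=\arg\min_{y}f_k(x,y).\tag{1}$$

Their main theorem assumes a loss that is $\mu$-strongly convex in $y$, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian, and an initial gap of at most $\Delta$. For $M=1$ and exact gradients, it gives an $O(1/T)$ bound on the average of $\|\nabla\Phi\|^2$ over $T$ iterations. Write $\kappa=L/\mu$. The prescribed step size is $O(\kappa^{-5/2}/L)$, so the resulting guarantee is no better than $\kappa^{5/2}L\Delta\epsilon^{-2}$ evaluations.

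This leaves two questions. First, the theorem involves one client, so it says nothing about communication. Second, it does not say whether the rate is the best possible.

Existing acceleration gives a partial answer. The function $\Phi$ has an $O(\kappa L)$-Lipschitz gradient and an $O(\kappa^3\rho)$-Lipschitz Hessian. Restarted accelerated descent on $\Phi$, with accurate local solves, therefore needs $O(\kappa^{5/4}\epsilon^{-7/4})$ rounds (Li & Lin, 2023; H. Yang et al., 2023). We show that this is far from optimal. Our contributions are as follows.

- We give an algorithm for (1) that reduces the factor $\kappa^{5/4}$ in the round count to $\bar M^{1/8}\kappa^{3/8}\le\kappa^{1/2}$, where $\bar M=\min\{M,\kappa\}$. For small $\epsilon$ it takes $O(\sqrt\kappa)$ local steps per round on average.
- We prove that the round count is optimal for every $M\ge2$. The lower bound allows randomization, arbitrary messages, and any finite amount of local work per round.
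- We prove that the number of local steps is also optimal for small $\epsilon$ and every $M\ge1$, even when communication is free. Thus one algorithm attains both optima.

| Result | Clients | Rounds | Local steps |
|---|---|---|---|
| Hao et al. (2025) | $M=1$ | not analyzed | $\kappa^{5/2}\epsilon^{-2}$ at best |
| Accelerated descent on $\Phi$ | any $M$ | $O(\kappa^{5/4}\epsilon^{-7/4})$ | $\tilde O(\kappa^{7/4}\epsilon^{-7/4})$ |
| Theorem 6.2 | any $M$ | $O(\bar M^{1/8}\kappa^{3/8}\epsilon^{-7/4})$ | $O(\bar M^{1/8}\kappa^{7/8}\epsilon^{-7/4})$ |
| Theorem 6.3 | any $M$ | $\Omega(\bar M^{1/8}\kappa^{3/8}\epsilon^{-7/4})$, if $M\ge2$ | $\Omega(\bar M^{1/8}\kappa^{7/8}\epsilon^{-7/4})$ |

*Table 1. Cost of reaching $\|\nabla\Phi\|\le\epsilon$ for small $\epsilon$. The factors $L,\rho,\Delta$ are omitted.*

## 2. Related Work

**Partially Personalized Federated Learning.** Nonconvex objectives with shared and private variables are analyzed by Pillutla et al. (2022) and Chen et al. (2023), who use first-order smoothness and measure stationarity in the joint variable. For strongly convex objectives, Kovalev et al. (2022) separate the complexities of the two blocks. Our inner iteration borrows their combination of an explicit step in $x$ and an inexact proximal step in $y$. Their analysis needs joint convexity, which (1) lacks.

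**Accelerated Nonconvex and Bilevel Optimization.** Exploiting a violation of convexity goes back to Carmon et al. (2017), and our energy function is that of Jin et al. (2018). Restarting and averaging follow Li & Lin (2023), and undamped momentum follows Marumo & Takeda (2025). H. Yang et al. (2023) obtain $\tilde O(\kappa^{13/4}\epsilon^{-7/4})$ evaluations for general bilevel problems and $\tilde O(\kappa^{7/4}\epsilon^{-7/4})$ for minimax problems.

J. Yang et al. (2022) convert joint stationarity with $y$-tolerance $\epsilon/\sqrt\kappa$ into stationarity of the value function. For $M=1$, applying their conversion to $-f$ after the method of Li & Lin would also give the leading term $\kappa^{7/8}\epsilon^{-7/4}$. That route communicates at every step, and in the federated setting it pays $M^{1/8}$ rather than $\bar M^{1/8}$. Our main results are the round complexity and the exact dependence on $M$.

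**Lower Bounds.** Zhou (2026) proved that $\epsilon^{-7/4}$ is optimal for deterministic single-machine minimization using a block chain. Zhang et al. (2026) extended this to randomized algorithms. We use the block-chain idea, with gates in the style of Carmon et al. (2020). Splitting the links of a chain by parity is due to Arjevani & Shamir (2015). Conditioning on adaptive matrix-vector products appears in Simchowitz et al. (2018). We add an embedding that amplifies curvature through a few clients, and a hiding argument that covers rounds and local steps together.

## 3. Preliminaries

**Computation Model.** An oracle call by client $k$ returns the value and gradient of $f_k$ at a chosen point, and one Hessian-vector product there. In a *round*, each client makes adaptive calls to its own oracle, after which all information may be shared. The number of *local steps* in a round is the largest number of calls made by one client. We sum this number over rounds. Algorithms know the parameters $L,\mu,\rho,\Delta,\epsilon$.

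**Parameters.** Define
$$\Lambda=\frac{L\Delta}{\epsilon^2},\qquad \theta=\frac{\bar M^{1/2}\kappa^{3/2}\rho\,\epsilon}{L^2},\qquad \mathcal R=\max\Big\{\sqrt\Lambda,\ \Lambda\min\{1,\theta^{1/4}\}\Big\},\qquad K=\Big\lfloor\frac{\Lambda}{\mathcal R}\Big\rfloor.\tag{2}$$
We assume $\Lambda\ge1$. Then $1\le K\le\sqrt\Lambda$, and $K\ge2$ implies $\theta K^4\le1$. The constants in $O(\cdot)$ are universal.

**Rescaling.** Section 4 and Appendix A work with the losses $\frac{L}{\epsilon^2}f_k\big(\frac{\epsilon}{L}x,\frac{3\epsilon}{\sqrt{L\mu}}y\big)$, which we again call $f_k$. They satisfy
$$\|\nabla_{xx}f_k\|\le1,\qquad \|\nabla_{xy}f_k\|\le3\sqrt\kappa,\qquad 9I\preceq\nabla_{yy}f_k\preceq9\kappa I.\tag{3}$$
Their Hessians are $27\theta/\sqrt{\bar M}$-Lipschitz, and each $y_k^*$ is $\sqrt\kappa/3$-Lipschitz. The initial gap is at most $\Lambda$, and the target is $\|\nabla\Phi\|\le1$.

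For $z=(x,y)=(x,y_1,\dots,y_M)$, put
$$F(z)=\frac1M\sum_kf_k(x,y_k),\qquad \|z\|^2=\|x\|^2+\frac1M\sum_k\|y_k\|^2.$$
Gradients of $F$ are taken in this inner product. Hence $\nabla F=\big(\frac1M\sum_k\nabla_xf_k,\ (\nabla_yf_k)_k\big)$, and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$.

**Local Solver.** Let $\varphi$ be convex and $\ell$-smooth with minimizer $y^\circ$. Accelerated gradient descent followed by OGM-G maps $y$, in $N$ gradient evaluations, to a point $y^+$ with $\|\nabla\varphi(y^+)\|=O(\ell\|y-y^\circ\|/N^2)$ (Kim & Fessler, 2021; Nesterov et al., 2021; see also Kovalev et al., 2022, Theorem 3.1). For $\ell=10\kappa$, it follows that $O(\sqrt\kappa)$ evaluations give
$$\|\nabla\varphi(y^+)\|\le\tfrac1{10}\|y-y^\circ\|.\tag{4}$$
We call this a *sweep*. If $\varphi$ is $9$-strongly convex, a sweep shrinks the distance to $y^\circ$ by a factor of at least $90$ and does not increase $\varphi$.

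## 4. A New Restarted Method for the Two-Level Problem

Set $c=10^{-7}$ and $w=cK$. We have not optimized constants. Superscripts $x$ and $y$ denote the blocks of a vector.

**Algorithm 1.** Start from $z=(x^0,y^0)$.

1. *Open an epoch.* Each client sweeps on $f_k(x,\cdot)$ until $\|\nabla_yf_k\|\le w$. Call the resulting point $z_0$, and set $p_0=(u_0,v_0)=0$.
2. For $t=0,\dots,K-1$:
   - Put $(\hat x_t,\hat y_t)=z_t+p_t$. Client $k$ obtains $y_{t+1,k}$ by one sweep on $f_k(\hat x_t,\cdot)+\frac12\|\cdot-\hat y_{t,k}\|^2$, started at $\hat y_{t,k}$.
   - Put $\tilde z_t=(\hat x_t,y_{t+1})$, $g_t=\nabla F(\tilde z_t)$ and $d_t=\tilde z_t-z_t$. Update
   $$p_{t+1}=(u_{t+1},v_{t+1})=p_t-g_t,\qquad z_{t+1}=\tilde z_t-(g_t^x,0).$$
   - Let $z$ be the point of smallest $F$ among $z_{t+1}$ and $z_t\pm2Kd_t$. If $F(z)\le F(z_0)-w^2/4$, go to Step 1.
3. Put $\bar z=(\bar x,\bar y)=\frac1K\sum_{t<K}\tilde z_t$. Client $k$ sweeps on $f_k(\bar x,\cdot)$ from $\bar y_k$ until it reaches $y_k'$ with $\|\nabla_yf_k(\bar x,y'_k)\|\le c/\sqrt\kappa$. Put $g'=\nabla_xF(\bar x,y')$. If $\|g'\|\le\frac12$, **return** $\bar x$.
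4. If $K=1$, set $z=(\bar x-g',y')$. Otherwise put $d'=\big(-g'/(4\|g'\|),\ y'-\bar y\big)$, and let $z$ be the point of smaller $F$ among $\bar z\pm30Kw\,d'$. Go to Step 1.

**Algorithm Design.** Each pass through Step 2 takes $O(1)$ rounds. Clients send only $\nabla_xf_k$ and function values, so the $y$-blocks remain local.

The proximal step has two purposes. It removes the lower-level conditioning from the round count. It also keeps every individual client near its best response, which is why the dependence on $M$ stops at $M=\kappa$.

An epoch without a restart ends at a near-stationary point of $F$. If that point is not near-stationary for $\Phi$, the discrepancy supplies the direction of negative curvature used in Step 4.

## 5. The Role of the Number of Clients

This section explains the parameter $\theta$ in the original variables. The proofs do not rely on it.

Let $J_k$ be the Jacobian of $y_k^*$. Then
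$$\nabla^2\Phi=\frac1M\sum_k\big(\nabla_{xx}f_k-J_k^\top\nabla_{yy}f_k\,J_k\big).$$
Strong negative curvature makes descent easy, so the difficult points are those with $\nabla^2\Phi\succeq-LI$. At such a point, every unit vector $u$ satisfies $\frac1M\sum_k\|J_ku\|^2\le2\kappa$.

This controls only the average response. A single client can have $\|J_ku\|$ as large as $\min\{\sqrt{2\kappa M},\kappa\}$. The third derivative of $\Phi$ along $u$ is therefore bounded by
$$\frac\rho M\sum_k\|(u,J_ku)\|^3=O\big(\bar M^{1/2}\kappa^{3/2}\rho\big).$$
The bound is largest when a fraction $1/\bar M$ of the clients carries the whole response. Our hard instances have this form.

## 6. Theoretical Justification

**Assumption 6.1.**

1. $\Phi(x^0)-\inf\Phi\le\Delta$.
2. Each $f_k$ is $\mu$-strongly convex in $y$.
3. Each $f_k$ is twice continuously differentiable and has an $L$-Lipschitz gradient in $(x,y)$.
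4. Each $\nabla^2f_k$ is $\rho$-Lipschitz, where $\rho\in(0,\infty]$.

**Remark.** For $M=1$ and finite $\rho$, these are the assumptions of Hao et al. (2025). Taking $\rho=\infty$ removes the last condition. No similarity between clients is assumed.

Write $g_{\rm init}=\max_k\|\nabla_yf_k(x^0,y_k^0)\|$, measured in the original variables.

**Theorem 6.2 (Convergence Guarantees).** *Under Assumption 6.1, Algorithm 1 returns a point with $\|\nabla\Phi\|\le\epsilon$ in the original variables. It uses $O(\mathcal R)$ rounds and*
$$O\Big(\sqrt\kappa\,\mathcal R\Big(1+\frac{\log2\kappa}{K}\Big)+\sqrt\kappa\,\log\Big(2+\frac{g_{\rm init}}{\epsilon}\Big)\Big)$$
*local steps.*

**Theorem 6.3 (Lower Bounds).** *There are universal constants $c_0,C_0>0$ such that the following holds whenever $\kappa,\Lambda\ge C_0$. Consider a randomized algorithm of either kind:*

*(a) it uses at most $c_0\sqrt\kappa\,\mathcal R$ local steps, where $M\ge1$;*

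*(b) it uses at most $c_0\mathcal R$ rounds of at most $J$ local steps each, where $M\ge2$ and $J$ is any finite number.*

*Then there is a finite-dimensional instance satisfying Assumption 6.1 on which its output has $\|\nabla\Phi\|>\epsilon$ with probability at least $1/2$. In this instance every $f_k$ is bounded below and $g_{\rm init}\le2^9\epsilon$.*

**Remark.** For $M\ge2$ and $\kappa,\Lambda\ge C_0$, the optimal number of rounds is $\Theta(\mathcal R)$. If $\rho$ is finite and $\epsilon$ is sufficiently small, then $K\ge\log2\kappa$ and the initialization term is negligible. The two optimal costs are then
$$\Theta\Big(\bar M^{1/8}\kappa^{3/8}\frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\Big)\text{ rounds},\qquad \Theta\Big(\bar M^{1/8}\kappa^{7/8}\frac{L^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\Big)\text{ local steps}.$$
In terms of $T$ local steps, the squared gradient norm at the output is $O(T^{-8/7})$, compared with the $O(1/T)$ of Hao et al. (2025). Even for $\rho=\infty$, we need only $O(L\Delta\epsilon^{-2})$ rounds, with no dependence on $\kappa$ or $M$.

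## 7. Conclusion

We determined the round complexity of problem (1) up to a universal constant, and gave an algorithm that also attains the optimal number of local steps at small $\epsilon$.

When $K<\log2\kappa$, our bounds on local steps can differ by a factor of $\log 2\kappa$, apart from initialization. The lower bounds use large dimensions. As in the original theorem, we assume exact gradients, global smoothness and lower-level strong convexity. The last two generally fail for unconstrained LoRA factorizations, so the results concern the same idealized problem as that theorem.

## Appendix A. Proof of Theorem 6.2

### A.1 Basic Lemmas

Define
$$\|z\|_\infty=\max_k\|(x,y_k)\|,\qquad \|z\|_\star=\max\{\|z\|,\|z\|_\infty/\sqrt\kappa\},\qquad \delta(z)=\max_k\|y_k-y_k^*(x)\|.$$
Since $\|z\|_\infty\le\sqrt M\|z\|$, we have $\|z\|_\infty\le\sqrt{\bar M}\|z\|_\star$. The quadratic form of $\nabla^2F$ is the average of the clients' quadratic forms, and each $y_k^*$ is $\sqrt\kappa/3$-Lipschitz. Therefore
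$$\|\nabla^2F(z)-\nabla^2F(z')\|\le27\theta\|z-z'\|_\star,\qquad \delta(z+d)\le\delta(z)+\tfrac43\sqrt\kappa\,\|d\|_\star.\tag{5}$$
We use the first inequality only when $K\ge2$. In that case $\theta K^3w\le c$.

**Lemma A.1 (Negative curvature).** *Suppose $\langle d,\nabla^2F(\xi)d\rangle\le-\gamma$, $\|\xi-z\|_\star\le r$ and $\tau\|d\|_\star\le r$, where $\tau>0$. Then*
$$\min_\pm F(z\pm\tau d)\le F(z)-\frac{\tau^2}2\big(\gamma-54\theta r\|d\|^2\big).$$

*Proof.* Average the two second-order Taylor expansions at $z$. The linear terms cancel. The Hessians are evaluated within $\star$-distance $2r$ of $\xi$, so (5) applies. ∎

**Lemma A.2 (Local step).** *Let $r_t=y_{t+1}-\hat y_t$. Then $\langle g_t^y,r_t\rangle\le-\frac12\|g_t^y\|^2$ and $\|r_t\|\le2\|g_t^y\|$. Moreover, if $\|p_0\|,\dots,\|p_t\|\le w$, then*
$$\delta(\tilde z_t)\le\sqrt\kappa\,w,\qquad\|d_t\|_\infty\le6\sqrt\kappa\,w.$$

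*Proof.* Fix a client and drop its index. Let $\varphi$ be its proximal objective, which is $10$-strongly convex with minimizer $y^\circ$. Put $e=\nabla\varphi(y_{t+1})=g_t^y+r_t$.

By (4) and strong convexity,
$$10\|e\|\le\|\hat y_t-y^\circ\|\le\|r_t\|+\|e\|/10.$$
Thus $\|e\|\le\|r_t\|/2$, which gives $\|r_t\|\le2\|g_t^y\|$. It also gives
$$2\langle g_t^y,r_t\rangle=\|e\|^2-\|r_t\|^2-\|g_t^y\|^2\le-\|g_t^y\|^2.$$
Averaging over clients proves the first two claims.

For the remaining claims, put $a_t=y_t-y^*(\hat x_t)$, $a^+=y_{t+1}-y^*(\hat x_t)$ and $\sigma=\|a_t+v_t\|$. Comparing $\varphi$ at $y^\circ$ and at $y^*(\hat x_t)$ gives $\|\hat y_t-y^\circ\|\le\sigma$. Hence $\|e\|\le0.1\sigma$. We also have
$$g_t^y+a^+=a_t+v_t+e,\qquad\langle g_t^y,a^+\rangle\ge9\|a^+\|^2.$$
It follows that $\|a^+\|\le0.11\sigma$ and $v_{t+1}=a^+-a_t-e$. With $V_t=2\|a_t\|+\|v_t\|$, we obtain
$$2\|a^+\|+\|v_{t+1}\|\le\|a_t\|+0.43\sigma\le\tfrac34V_t.$$

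Next, $\hat x_{t+1}-\hat x_t=2u_{t+1}-u_t$. Whenever $\|p_t\|,\|p_{t+1}\|\le w$, this gives $\|a_{t+1}-a^+\|\le\sqrt\kappa\,w$, and so
$$V_{t+1}\le\tfrac34V_t+2\sqrt\kappa\,w.$$
Step 1 ensures $V_0\le w$. By induction, $V_t\le8\sqrt\kappa\,w$ under the hypothesis of the lemma. Therefore $\|a^+\|\le\sqrt\kappa\,w$ and $\|y_{t+1}-y_t\|\le\|a^+\|+\|a_t\|\le5\sqrt\kappa\,w$. Finally, $\|d_t^x\|=\|u_t\|\le w$. ∎

### A.2 Proof

**Lemma A.3 (Energy bound).** *Let $E_t=F(z_t)+\frac12\|p_t\|^2$. Whenever an epoch reaches iteration $t$, including $t=K$ on leaving Step 2,*
$$\|p_t\|\le w,\qquad E_t\le F(z_0)+\frac{tw^2}{8K}.\tag{6}$$
*For $t<K$, we also have*
$$F(z_{t+1})\le F(z_0)+6w^2-\tfrac14\|g_t\|^2.\tag{7}$$
*If iteration $t$ does not restart, then $\|d_t\|_\star\le11w$.*

*Proof.* We use induction on $t$. Claim (6) holds at $t=0$. Assume it holds up to $t<K$.

*Proof of (7).* For $t\ge1$, (3) gives $\|\nabla_xF(z_t)\|\le2\|g_{t-1}\|\le4w$. For $t=0$, we have $u_0=0$. In both cases,
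$$F(\hat x_t,y_t)\le F(z_t)+4.5w^2.$$
Convexity in $y$ and Lemma A.2 give
$$F(\tilde z_t)\le F(\hat x_t,y_t)+\langle g_t^y,v_t+r_t\rangle\le F(\hat x_t,y_t)+w\|g_t\|-\tfrac12\|g_t^y\|^2.$$
By (3),
$$F(z_{t+1})\le F(\tilde z_t)-\tfrac12\|g_t^x\|^2.\tag{8}$$
Combine these three inequalities with $w\|g_t\|\le w^2+\|g_t\|^2/4$ and $F(z_t)\le F(z_0)+w^2/8$. This proves (7).

*The bound on $d_t$.* Suppose iteration $t$ does not restart. Then (7) forces $\|g_t\|\le5w$. Since $d_t=p_t+(0,r_t)$, Lemma A.2 gives $\|d_t\|\le11w$ and $\|d_t\|_\star\le11w$.

*The inductive step.* Define
$$\Gamma=F(\tilde z_t)-F(z_t)-\langle g_t,d_t\rangle.$$
We claim that $\Gamma\le w^2/(8K)$. If $K=1$, only $y$ moves between $z_0$ and $\tilde z_0$, so $\Gamma\le0$.

If $K\ge2$, Taylor's theorem gives $\xi\in[z_t,\tilde z_t]$ with $\langle d_t,\nabla^2F(\xi)d_t\rangle=-2\Gamma$. Apply Lemma A.1 with $\tau=2K$ and $r=22Kw$:
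$$\min_\pm F(z_t\pm2Kd_t)\le F(z_t)-4K^2\Gamma+3\cdot10^5\,\theta K^3w^3\le F(z_0)+\frac{w^2}4-4K^2\Gamma.$$
If $\Gamma>w^2/(8K)$, this would trigger a restart. The claim follows.

By (8), the definition of $\Gamma$ and Lemma A.2,
$$F(z_{t+1})\le F(z_t)+\Gamma+\langle g_t,p_t\rangle-\tfrac12\|g_t\|^2.$$
Since $p_{t+1}=p_t-g_t$, this says $E_{t+1}\le E_t+\Gamma$. Finally, the absence of a restart gives $F(z_{t+1})>F(z_0)-w^2/4$. Hence $\frac12\|p_{t+1}\|^2\le\frac38w^2$, which completes the induction. ∎

**Lemma A.4 (Averaged point).** *If an epoch reaches Step 3, then*
$$\|\nabla F(\bar z)\|\le2c,\qquad F(\bar z)\le F(z_0)+20Kw^2,\qquad\delta(\bar z)\le18K\sqrt\kappa\,w.$$
*If $K=1$, then $F(\bar z)\le F(z_0)$.*

*Proof.* We have $\|\frac1K\sum_tg_t\|=\|p_K\|/K\le c$. Convexity in $y$ and Lemma A.2 give $F(\tilde z_0)\le F(z_0)$. For $K=1$ we have $\bar z=\tilde z_0$, so all the claims follow.

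Let $K\ge2$. Since $\tilde z_{t+1}-\tilde z_t=d_{t+1}-(g_t^x,0)$ and $\|g_t\|\le2w$, we have
$$\|\tilde z_t-\bar z\|_\star\le13(K-1)w.$$
The bound on $\delta(\bar z)$ follows from (5) and Lemma A.2.

Expand each $g_t$ at $\bar z$ and average. The linear terms cancel, leaving
$$\|\nabla F(\bar z)\|\le c+\tfrac{27}2\theta(13Kw)^2\le2c.$$
The trapezoid rule along $[\tilde z_0,\bar z]$, with $\|g_0\|\le w$, gives
$$F(\bar z)-F(\tilde z_0)\le\tfrac12(2c+w)\,13Kw+\tfrac{27}{12}\theta(13Kw)^3\le20Kw^2.\qquad∎$$

**Lemma A.5 (Stationarity or descent).** *If Step 3 returns, then $\|\nabla\Phi(\bar x)\|\le1$. Otherwise, Step 4 produces $z$ with $F(z)\le F(z_0)-w^2/4$.*

*Proof.* By (3), $\|g'-\nabla\Phi(\bar x)\|\le c/3$. This proves the first claim.

Suppose $\|g'\|>\frac12$. If $K=1$, then $w=c$ and
$$F(z)\le F(\bar x,y')-\tfrac12\|g'\|^2\le F(z_0)-\tfrac12\|g'\|^2\le F(z_0)-w^2/4.\tag{9}$$

Let $K\ge2$, and put $v=y'-\bar y$. The $y$-gradients at $\bar y$ and $y'$ differ by at most $3c$, so strong convexity gives $\|v\|\le c/3$. Sweeps do not increase the distance to $y_k^*(\bar x)$, so Lemma A.4 gives $\|(0,v)\|_\star\le36Kw$. Consequently,
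$$\|d'\|\le\tfrac12,\qquad\|d'\|_\star\le K^2/2.$$

Let $\bar H$ be the average of $\nabla^2F$ along the segment from $\bar z$ to $(\bar x,y')$. Then $\bar H(0,v)=\nabla F(\bar x,y')-\nabla F(\bar z)$. With $\zeta=-g'/(4\|g'\|)$, we get
$$\langle d',\bar Hd'\rangle\le\|\zeta\|^2+2\langle\zeta,g'-\nabla_xF(\bar z)\rangle+3c\|v\|\le\tfrac1{16}-\tfrac14+c+c^2\le-\tfrac18.$$
Some point $\xi$ on the segment therefore satisfies $\langle d',\nabla^2F(\xi)d'\rangle\le-\frac18$.

Apply Lemma A.1 at $\bar z$ with $\tau=30Kw$ and $r=36K^3w$. The error term satisfies $54\theta r\|d'\|^2\le486c\le\frac1{16}$. Hence $F(z)\le F(\bar z)-28K^2w^2$, and Lemma A.4 finishes the proof. ∎

*Proof of Theorem 6.2.* After the first execution of Step 1,
$$F(z_0)-\inf\Phi\le\Lambda+w^2/18\le2\Lambda.$$
Sweeps in Step 1 do not increase $F$. Every epoch except the last ends at a point $z$ with decrease $\mathcal D:=F(z_0)-F(z)\ge w^2/4$, and these decreases sum to at most $2\Lambda$. There are thus $O(\Lambda/K^2)$ epochs. Each takes $O(K)$ rounds, for a total of $O(\Lambda/K)=O(\mathcal R)$. The output is correct by Lemma A.5.

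It remains to count sweeps. In each epoch, Step 2 uses at most $K$ sweeps. By Lemma A.4, Step 3 uses $O(\log(2\kappa K))$.

For Step 1, we check that every restart point satisfies $\delta(z)=O(\kappa K^3\sqrt{\mathcal D})$. Use (5) and $w\le2\sqrt{\mathcal D}$ in each of the four cases.

- If $z=z_{t+1}$, then $\delta(\tilde z_t)\le\sqrt\kappa\,w$, and (7) gives $\|g_t\|^2\le24w^2+4\mathcal D$.
- If $z=z_t\pm2Kd_t$, then $\delta(\tilde z_t)\le\sqrt\kappa\,w$ and $\|z-\tilde z_t\|_\star\le18K\sqrt\kappa\,w$ by Lemma A.2.
- If $z=(\bar x-g',y')$, then $\delta(\bar x,y')\le c$, and (9) gives $\|g'\|^2\le2\mathcal D$.
- If $z=\bar z\pm30Kw\,d'$, then $\delta(\bar z)\le18K\sqrt\kappa\,w$ and $\|z-\bar z\|_\star\le15K^3w$.

The next Step 1 therefore needs at most
$$O\big(\log(2\kappa K)+\log(1+\mathcal D/w^2)\big)=O\big((K+\log2\kappa)\,\mathcal D/w^2\big)$$
sweeps per client. The first Step 1 needs $O(\log2\kappa+\log(2+g_{\rm init}/\epsilon))$.

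Summing over epochs gives
$$O\big((K+\log2\kappa)\Lambda/K^2+\log(2+g_{\rm init}/\epsilon)\big)$$
sweeps, each of $O(\sqrt\kappa)$ local steps. ∎

## Appendix B. Proof of Theorem 6.3

Norms in this appendix are ordinary Euclidean norms, and all instances start at the origin. Put $s=2^{-9}$.

### B.1 Basic Lemmas

**The Chain.** Fix positive integers $m,T,D$, and let $N=3m$. Define the $N\times N$ matrix
$$G^0_{jj'}=\frac1{3m}\exp(-|j-j'|/m).$$
For $0<\varrho<1$, the matrix $(\varrho^{|j-j'|})$ has a tridiagonal inverse, and its spectrum lies in $\big[\frac{1-\varrho}{1+\varrho},\frac{1+\varrho}{1-\varrho}\big]$ (Kac et al., 1953). Since $\coth\frac1{2m}\le3m$, the matrix $Q^0=(G^0)^{-1}$ is tridiagonal and satisfies $I\preceq Q^0\preceq9m^2I$.

Let $Y=(Y_{i,j})_{i\le T,\,j\le N}$ with $Y_{i,j}\in\mathbb R^D$. Draw independently uniform unit vectors $e_{i,1}\in\mathbb R^D$ and Haar orthogonal matrices $O_{i,j}$ for $j<N$. We call these matrices *links*. Define $e_{i,j+1}=O_{i,j}e_{i,j}$, and
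$$q(Y)=\frac12\sum_{i,j}Q^0_{jj}\|Y_{i,j}\|^2+\sum_{i}\sum_{j<N}Q^0_{j,j+1}\langle Y_{i,j+1},O_{i,j}Y_{i,j}\rangle=\frac12\langle Y,QY\rangle.$$
Let $a_i$ have entries $e_{i,j}/\sqrt m$ at positions $(i,j)$ with $j\le m$, and zeros elsewhere. Define $b_i$ in the same way with $j>2m$. These $2T$ vectors are orthonormal.

The change of basis $O_{i,j-1}\cdots O_{i,1}$ at position $(i,j)$ turns $Q$ into $I_T\otimes Q^0\otimes I_D$. Hence $I\preceq Q\preceq9m^2I$, and $G=Q^{-1}$ does not mix different indices $i$. Since $\exp(-3)/3\ge8s$, we also have
$$8s\le\langle v,Gv'\rangle\le\tfrac13\qquad\text{for }v,v'\in\{a_i,b_i\}.\tag{10}$$

**The Gates.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,s]$ and $1$ on $[2s,\infty)$. Let $\phi=2+\arctan$, and set
$$P_i(Y)=-\langle a_1,Y\rangle-\sum_{l=2}^i\psi(\langle b_{l-1},Y\rangle)\,\phi(\langle a_l,Y\rangle),\qquad P=P_T.$$

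Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix a smooth $\omega$ that vanishes on $[0,1]$, with $0\le\omega''\le2$ and $\omega''=2$ on $[2,\infty)$. For $\gamma,S\ge1$, define
$$\tilde P(Y)=\chi(\|Y\|/S)\,P(Y)+\gamma S^2\omega(\|Y\|/S).$$
The cutoff neutralizes very large queries. The last term will make each client's loss bounded below.

**Lemma B.1 (Regularity and propagation).** *There is a universal $B\ge42$ such that the following holds for all sufficiently large $S$, with a threshold independent of $D$.*

1. *We have $-BI\preceq\nabla^2\tilde P\preceq(B+2\gamma)I$ and $\|\nabla^3\tilde P\|\le B$. If $T=1$, then $\sup\|\nabla^3\tilde P\|\to0$ as $S\to\infty$, uniformly in $D$.*
2. *If $0\le\nu\le1$ and $\|Y+(G+\nu I)\nabla\tilde P(Y)\|\le s$, then*
$$\|Y\|<S,\qquad\|\nabla\tilde P(Y)\|<S,\qquad\langle b_T,Y\rangle\ge3s,\qquad\langle b_T,\nabla\tilde P(Y)\rangle=0.$$

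*Proof.* The nonlinear summands of $P$ depend on mutually orthogonal pairs of directions. So $\nabla^2P$ and $\nabla^3P$ have universally bounded norms, and both vanish if $T=1$. The gradient of $P$ is bounded by a constant depending only on $T$, and $|P(Y)|\le\|Y\|+4(T-1)$.

The $j$th derivative of the cutoff is $O(S^{-j})$ and is supported in $\|Y\|\le2S$. By the product rule, $\|\nabla(\chi P)\|\le C_T$ for a constant $C_T$ independent of $S$ and $D$. For $j=2,3$, the product rule also gives $\nabla^j(\chi P)-\chi\nabla^jP=O(C_T/S)$. The last term of $\tilde P$ has Hessian between $0$ and $2\gamma I$, and third derivative $O(\gamma/S)$. This proves part 1.

For part 2, write $\nabla\tilde P=\nabla(\chi P)+\varsigma Y$ with $\varsigma\ge0$. The hypothesis gives
$$\|Y\|\le\|(I+\varsigma(G+\nu I))Y\|\le s+2C_T<S.$$
Thus $\tilde P=P$ near $Y$, and $\|\nabla\tilde P(Y)\|\le C_T<S$. We can write
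$$-\nabla P(Y)=\sum_i(\alpha_ia_i+\beta_ib_i),\qquad\alpha_i,\beta_i\ge0,\quad\alpha_1=1,\quad\beta_T=0.$$
By (10),
$$\langle b_i,Y\rangle\ge8s(\alpha_i+\beta_i)-s,\qquad|\langle a_i,Y\rangle|\le\tfrac43(\alpha_i+\beta_i)+s.$$
In particular, $\langle b_1,Y\rangle\ge3s$.

Suppose $\langle b_{i-1},Y\rangle\ge3s$. Then $\alpha_i=1/(1+\langle a_i,Y\rangle^2)$. If $\alpha_i+\beta_i<\frac12$, then $|\langle a_i,Y\rangle|\le1$ and so $\alpha_i\ge\frac12$, a contradiction. Therefore $\alpha_i+\beta_i\ge\frac12$ and $\langle b_i,Y\rangle\ge3s$. Induction completes the proof. ∎

### B.2 Proof

**The Clients.** Fix positive integers $n$ and $H$. Put
$$\lambda=2BH^2,\qquad\gamma=2\lambda n^2,\qquad M_a=\lceil M/n^2\rceil,\qquad\tau=M/M_a.$$
Then $\frac12\min\{M,n^2\}\le\tau\le n^2$. Define
$$f_k(x,y)=\frac\lambda2\|nx\|^2+\frac\lambda2\|y\|^2+q_k(nx)+\mathbf 1_{\{k\le M_a\}}\Big[\tau h(y/\sqrt\tau)-\lambda\sqrt\tau\,\langle nx,y\rangle\Big].\tag{11}$$
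The two parts of the theorem use different choices of $m$, $h$ and $q_k$.

- *Instance (a).* Take $m=nH$, $h=q+\tilde P$ and $q_k=0$.
- *Instance (b).* Take $m=H$ and $h=\tilde P$. For $\iota\in\{0,1\}$, let $q^{(\iota)}$ consist of half of each diagonal term of $q$, together with the link terms having $j\equiv\iota\pmod2$. Let $M_\iota$ be the number of clients of parity $\iota$. For $k\equiv\iota$, put $q_k=(M/M_\iota)\,q^{(\iota)}$.

In instance (b), we have $\frac1M\sum_kq_k=q$. Since $M/M_\iota\le3$, we also have $\|\nabla^2q_k\|\le42H^2\le\lambda/2$.

**Lemma B.2 (Properties of the instances).** *There is a universal $C_1\ge1$ such that both instances have the following properties.*

1. *Each $f_k$ is bounded below, $H^2$-strongly convex in $y$, and $C_1n^2H^2$-smooth.*
2. *Each Hessian is $B/\sqrt\tau$-Lipschitz. If $T=1$, this constant can be made arbitrarily small by increasing $S$.*
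3. *We have $\Phi(0)-\inf\Phi\le4T$ and $g_{\rm init}\le n$.*
4. *If $\|\nabla\Phi(x)\|\le ns$, then $\|nx\|\le2S$ and $\langle b_T,nx\rangle\ge2s$.*

*Proof.* Write $X=nx$ and $Y=y/\sqrt\tau$. The $yy$-block of each Hessian is at least $(\lambda-B)I\succeq H^2I$. The mixed block has norm at most $\lambda n\sqrt\tau\le\lambda n^2$. The two diagonal blocks are $O(n^2H^2)$.

The only nonquadratic term is $\tau\tilde P(y/\sqrt\tau)$, so Lemma B.1 gives part 2.

For $k>M_a$, the function $f_k$ is nonnegative. For $k\le M_a$, minimizing over $X$ contributes at least $-\lambda\tau^2\|Y\|^2$. The term $\tau h(Y)$ grows at least as fast as $\tau\gamma\|Y\|^2-O(1+\|Y\|)$, where the implied constant may depend on the instance. Since $\gamma\ge2\lambda\tau$, each $f_k$ is bounded below. This proves part 1.

Because $M_a\tau=M$, averaging (11) gives
$$\Phi(x)=\frac1M\sum_kq_k(X)+\min_Y\Big\{h(Y)+\frac\lambda2\|X-Y\|^2\Big\}.\tag{12}$$
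In both instances the quadratic terms in (12) sum to at least $\frac14\|Y\|^2$. Also $\tilde P(Y)\ge-\|Y\|-4(T-1)$. Hence $\inf\Phi\ge-4T$, while $\Phi(0)\le0$. Finally, $g_{\rm init}=\sqrt\tau\,\|a_1\|\le n$. This proves part 3.

For part 4, let $Y$ be the minimizer in (12).

In instance (a),
$$\nabla\Phi/n=\lambda(X-Y)=QY+\nabla\tilde P(Y).$$
Thus $\|X-Y\|\le s$ and $\|Y+G\nabla\tilde P(Y)\|\le s$. Apply Lemma B.1 with $\nu=0$.

In instance (b),
$$X=Y+\nabla\tilde P(Y)/\lambda,\qquad\nabla\Phi/n=QX+\nabla\tilde P(Y).$$
Thus $Y+(G+\lambda^{-1}I)\nabla\tilde P(Y)=G\nabla\Phi/n$ has norm at most $s$. Lemma B.1 with $\nu=1/\lambda$ gives $\|X\|\le2S$ and $\langle b_T,X\rangle=\langle b_T,Y\rangle\ge3s$. ∎

In instance (a), call one local step a *phase*, and allow all information to be shared after it. In instance (b), a phase is a round of at most $J$ local steps.

**Lemma B.3 (Hiding).** *For any algorithm with at most $mT$ phases, the probability that its output satisfies $\|\nabla\Phi\|\le ns$ tends to zero as $D\to\infty$. The convergence is uniform over algorithms.*

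*Proof.* Fix the algorithm's internal randomness, and pad its run to exactly $mT$ phases. Call phases $(i-1)m+1,\dots,im$ *stage $i$*. In the *ideal run*, the oracles use $P_i$ in place of $P$ during stage $i$. We first analyze this run.

Each oracle call evaluates the quadratic terms using at most four products with each link or its transpose. Let $W_{i,j}^t\subset\mathbb R^D$ be spanned by the vectors multiplied by $O_{i,j}$ and by the results of multiplication by $O_{i,j}^\top$, during the first $t$ phases. Its dimension is at most some $J'$ independent of $D$. Write $\Pi_W$ for orthogonal projection onto $W$, and put $\eta=\sqrt{J'/(D-J')}$.

*One link.* Fix $i$, an index $j$ with $m\le j\le2m$, and a time $t\le im$. Write $O=O_{i,j}$ and $W=W_{i,j}^t$. Let $\mathcal F$ be generated by all starting vectors $e_{l,1}$, all links other than $O$, and the products with $O$ and $O^\top$ in the first $t$ phases.

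The functions $P_1,\dots,P_i$ do not depend on $O$. So the first $t$ phases are $\mathcal F$-measurable, as is $e_{i,j}$. By invariance of Haar measure, applied one product at a time, the conditional law of $O$ is uniform among orthogonal maps with the observed restriction to $W$.

In the decomposition
$$e_{i,j+1}=O\Pi_We_{i,j}+O(I-\Pi_W)e_{i,j},$$
the second term is therefore conditionally uniform on a sphere of radius at most $1$ in $(OW)^\perp$. For every $\mathcal F$-measurable subspace $V$ of dimension at most $J'$, we conclude that
$$\mathbb E\|\Pi_Ve_{i,j+1}\|\le\mathbb E\|\Pi_{W_{i,j}^t}e_{i,j}\|+\eta.\tag{13}$$

*One link per phase.* If $t+1\le im$ and $j<2m$, then $W_{i,j+1}^{t+1}$ is $\mathcal F$-measurable. In instance (a), this holds because the queries of phase $t+1$ are determined by the first $t$ phases. In instance (b), the only clients that use $O_{i,j+1}$ have quadratic terms that do not involve $O_{i,j}$, and they receive no messages during the phase.

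Before stage $i$, the ideal run does not depend on $e_{i,1}$. Hence $e_{i,m}$ is a uniform unit vector independent of $W_{i,m}^{(i-1)m}$, and
$$\mathbb E\|\Pi_{W_{i,m}^{(i-1)m}}e_{i,m}\|\le\eta.$$
Applying (13) $m$ times gives
$$\mathbb E\|\Pi_{W_{i,2m}^{im}}e_{i,2m}\|\le(m+1)\eta.$$

*The gates stay closed.* Let $Z$ be determined by the first $im$ phases, with $\|Z\|\le2S$. Then $\langle b_i,Z\rangle=\langle e_{i,2m+1},Z'\rangle$, where
$$Z'=m^{-1/2}\sum_{j>2m}(O_{i,j-1}\cdots O_{i,2m+1})^\top Z_{i,j}$$
and an empty product is the identity. This vector has norm at most $2S$, and it is $\mathcal F$-measurable for $j=2m$ and $t=im$. One more application of (13) gives
$$\mathbb E|\langle b_i,Z\rangle|\le2S(m+2)\eta\longrightarrow0.$$

Apply this to each query point $Y=y/\sqrt\tau$ and to the output $nx$, replacing vectors of norm greater than $2S$ by zero. The number of these vectors is bounded independently of $D$. By Markov's inequality and a union bound, the following hold with probability tending to one:

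- every query in stage $i$ with $\|Y\|\le2S$ satisfies $\langle b_l,Y\rangle<s$ for all $l\ge i$;
- the output satisfies $\|nx\|>2S$ or $\langle b_T,nx\rangle<s$.

On this event, the true and ideal losses agree in a neighborhood of every query. The two runs therefore coincide, and Lemma B.2 shows that the output is not $ns$-stationary. ∎

*Proof of Theorem 6.3.* Put
$$n=\lfloor\sqrt{\kappa/C_1}\rfloor,\qquad c_1=\frac{s^2}{16C_1},\qquad C_2=B\sqrt{8C_1},\qquad C_0=1/c_1.$$
Then $n^2\ge\kappa/(4C_1)$ and $\tau\ge\bar M/(8C_1)$.

Rescaling function values and all variables by common factors preserves $\kappa$, $\Lambda$, $\theta$ and $g_{\rm init}/\epsilon$. For any chosen $H$, we may therefore assume $\mu=H^2$ and $\epsilon=ns$. The remaining parameters then satisfy
$$L=\kappa H^2\ge C_1n^2H^2,\qquad\Delta\ge\frac{4c_1\Lambda}{H^2},\qquad\rho\ge\frac{\theta H^4}{\sqrt{\bar M}}.$$
By Lemma B.2, both instances satisfy Assumption 6.1 provided that
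$$TH^2\le c_1\Lambda,\qquad\text{and either}\quad\theta H^4\ge C_2\quad\text{or}\quad T=1.$$
They also satisfy $g_{\rm init}\le n=2^9\epsilon$.

Let $H_0=\max\{1,\lceil(C_2/\theta)^{1/4}\rceil\}$.

- If $H_0^2\le c_1\Lambda$, take $H=H_0$ and $T=\lfloor c_1\Lambda/H_0^2\rfloor$.
- Otherwise, take $H=\lfloor\sqrt{c_1\Lambda}\rfloor$ and $T=1$.

In both cases,
$$HT\ge\tfrac12\max\big\{\sqrt{c_1\Lambda},\ c_1\Lambda/H_0\big\}=\Omega(\mathcal R).$$

Choose $S$ large, and then $D$ large. By Lemma B.3, an algorithm succeeds with probability less than $1/2$ on the random instance (a) if it uses at most $nHT=\Omega(\sqrt\kappa\,\mathcal R)$ local steps. The same holds on instance (b) if it uses at most $HT=\Omega(\mathcal R)$ rounds. Averaging over the random vectors and links yields a fixed instance in each case. ∎
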